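# A SHARP MIXING THRESHOLD FOR CONSISTENCY OF KERNEL REGRESSION UNIFORMLY OVER THE TRANSLATIONS OF A RANDOM FIELD

Claude

*Autonomous unpublished manuscript*

AMS subject classifications: primary: 62G08; secondary: 60G60, 62M40.

Keywords and phrases: random field, kernel regression, choice of translations, mixing, counterexample, universal set.

## ABSTRACT

Carbon, Francq and Tran studied the kernel regression of a stationary random field on $\mathbb Z^N$ on its values at $\ell$ translated sites. They fixed the translations in advance and left their choice open. We ask when the estimator is consistent simultaneously for all translations of length at most $\hat{\mathbf n}^{\lambda/N}$, where $\hat{\mathbf n}$ is the sample size and $0<\lambda\le1$. We assume a moment condition, smoothness and positivity uniformly in the translations, and polynomial mixing of order $\theta$. Under Takahata's mixing condition with size exponent $\tilde k$, some vanishing bandwidth gives strong consistency for all such fields if and only if
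$$\theta>\lambda N\ell\,\min\{1,\tilde k/(\ell+1)\}.$$
At and below this threshold we construct fields whose regression functions are all constant, while the estimator makes nearly the largest possible error. Under Neaderhouser's condition every $\theta>0$ suffices. Finally, for bounded responses and bounded joint densities, the polynomial mixing and bandwidth conditions of Carbon, Francq and Tran give their rate, in probability, for all these translations at once.

## 1 Introduction

To predict a random field at one site from its values at other sites, one must first decide which sites to use. For time series this is the problem of order identification, whose theory relies on the convergence of sample autocovariances uniformly in the lag (An, Chen and Hannan, 1982). This paper determines how much mixing the corresponding property of the kernel regression estimator requires.

Let $\{X_{\mathbf i}\}$, $\mathbf i\in\mathbb Z^N$, be strictly stationary with values in $\mathbb R^d$, and let $\varphi:\mathbb R^d\to\mathbb R$ be continuous. Distances between sites are measured in the maximum norm $|\cdot|$. Fix $\ell\ge1$ and put $\tilde d=\ell d$. A *stencil* is a list $\mathbf t=(\mathbf t_1,\dots,\mathbf t_\ell)$ of distinct nonzero sites, and we set $\mathbf t_0=\mathbf 0$. Let $\mathcal T(\rho)$ be the set of stencils with all $|\mathbf t_j|\le\rho$. Write
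$$X^{\mathbf t}_{\mathbf i}=(X_{\mathbf i+\mathbf t_1},\dots,X_{\mathbf i+\mathbf t_\ell}),\qquad r^{\mathbf t}(x)=E\{\varphi(X_{\mathbf i})\mid X^{\mathbf t}_{\mathbf i}=x\}.$$

Let $I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. Limits are taken as $\min n_k\to\infty$, with all ratios $n_j/n_k$ bounded by a fixed $C_0$. The letters $C$ and $c$ stand for positive constants that may change from line to line. Given a kernel $K$ and a bandwidth $b_{\mathbf n}$, put
$$\psi^{\mathbf t}_{\mathbf n}(x)=(\hat{\mathbf n}b_{\mathbf n}^{\tilde d})^{-1}\sum_{\mathbf i\in I_{\mathbf n}}\varphi(X_{\mathbf i})K\{(x-X^{\mathbf t}_{\mathbf i})/b_{\mathbf n}\}.$$
Let $f^{\mathbf t}_{\mathbf n}$ be the same expression with $\varphi\equiv1$. The Nadaraya–Watson estimator is $r^{\mathbf t}_{\mathbf n}=\psi^{\mathbf t}_{\mathbf n}/f^{\mathbf t}_{\mathbf n}$.

For a fixed stencil, Carbon, Francq and Tran (2007) gave conditions for uniform convergence on a compact set $D\subset\mathbb R^{\tilde d}$ at the rate
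$$\Psi_{\mathbf n}=\{\log\hat{\mathbf n}/(\hat{\mathbf n}b_{\mathbf n}^{\tilde d})\}^{1/2}.$$
They singled out the choice of the stencil as an unsolved problem. To cover every way of choosing it from the data within a given radius, one has to control
$$\mathcal E_{\mathbf n}(\lambda)=\max_{\mathbf t\in\mathcal T(\hat{\mathbf n}^{\lambda/N})}\ \sup_{x\in D}|r^{\mathbf t}_{\mathbf n}(x)-r^{\mathbf t}(x)|,\qquad 0<\lambda\le1,$$
where points with $f^{\mathbf t}_{\mathbf n}(x)=0$ are left out. When $\lambda=1$ the translations may be as long as the sampling region.

The kernel results of Tran (1990), Carbon, Tran and Wu (1997) and Hansen (2008) also concern a fixed vector of variables. Tjøstheim and Auestad (1994) select lags from a fixed finite set. Bounds that are uniform over all lags are known for autocovariances of causal functions of an independent sequence (Xiao and Wu, 2011), and for products of independent signs (Alon et al., 2007). We know of no earlier necessary and sufficient mixing rate for uniformity over the translations, for any $N$ or $\ell$.

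The results are stated in Section 2. Section 3 develops maximal inequalities, and Section 4 derives the positive results from them. The counterexample is built in Section 5, which can be read independently of Sections 3 and 4.

## 2 Assumptions and main results

For a finite set of sites $S$, let $\mathcal B(S)$ be the $\sigma$-field generated by the $X_{\mathbf i}$, $\mathbf i\in S$. We suppose that, for some $\theta>0$ and all disjoint finite $S,S'$,
$$\sup_{A\in\mathcal B(S),\,A'\in\mathcal B(S')}|P(AA')-P(A)P(A')|\le C\,h(\#S,\#S')\,\mathrm{dist}(S,S')^{-\theta}.\tag{2.1}$$
The condition of Neaderhouser (1980) is
$$h(m,m')=\min\{m,m'\},\tag{2.2}$$
and that of Takahata (1983) is
$$h(m,m')=(m+m'+1)^{\tilde k},\qquad \tilde k>0.\tag{2.3}$$
Mixing under (2.2) implies mixing under (2.3) with $\tilde k=1$. Define
$$\gamma=\min\{1,\tilde k/(\ell+1)\},\qquad\theta^*=N\ell\gamma.$$

The regularity conditions are the usual ones, with constants that do not depend on the stencil.

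**Assumption 1.** $K$ is a Lipschitz probability density on $\mathbb R^{\tilde d}$ with $\int\|x\|K(x)dx<\infty$.

**Assumption 2.** Each $X^{\mathbf t}_{\mathbf 0}$ has a density $f^{\mathbf t}$. The functions $f^{\mathbf t}$ and $\psi^{\mathbf t}=r^{\mathbf t}f^{\mathbf t}$ have a common Lipschitz constant, and $\inf_{\mathbf t}\inf_Df^{\mathbf t}>0$.

**Assumption 3.** $E|\varphi(X_{\mathbf 0})|^s<\infty$ for some $s>1$.

**Theorem 2.1.** *Let Assumptions 1–3 and (2.1) hold, and let $0<\lambda\le1$. Suppose that either*

- *the Neaderhouser condition (2.2) holds, with any $\theta>0$, or*
- *the Takahata condition (2.3) holds and $\theta>\lambda\theta^*$.*

*Then there is $c>0$ such that, whenever $b_{\mathbf n}\to0$ and $b_{\mathbf n}\ge\hat{\mathbf n}^{-c}$ for large $\mathbf n$,*
$$\mathcal E_{\mathbf n}(\lambda)=O(b_{\mathbf n})\quad a.s.$$

Our main result is that the bound $\lambda\theta^*$ cannot be lowered. Let $\mu$ be the mean of $\varphi$ under the standard normal law on $\mathbb R^d$.

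**Theorem 2.2.** *Let $0<\lambda\le1$, $\tilde k>0$ and $0<\theta\le\lambda\theta^*$. Suppose that Assumption 1 holds, that $D$ has nonempty interior, and that $\varphi$ is bounded and not constant. Let $0<\delta<\sup|\varphi-\mu|$.*

*(i) For every sequence $b_{\mathbf n}\to0$ there is a strictly stationary field with the following properties.*

- *(a) It satisfies (2.1) with the Takahata condition (2.3).*
- *(b) Its values at any $\ell+1$ distinct sites are independent and standard normal. For every $m$, its values at any $m$ distinct sites have a joint density at most $C_m$ times the standard normal density.*
- *(c) $\limsup\mathcal E_{\mathbf n}(\lambda)\ge\delta$ a.s.*

*(ii) If $\theta<\lambda\theta^*$, there is a single field satisfying (a) and (b) such that*
$$\liminf\mathcal E_{\mathbf n}(\lambda)\ge\delta\quad a.s.$$
*for every bandwidth with $b_{\mathbf n}=O(\hat{\mathbf n}^{-c})$ for some $c>0$.*

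By (b), $f^{\mathbf t}$ is the normal density and $r^{\mathbf t}\equiv\mu$ for every stencil. Since $r^{\mathbf t}_{\mathbf n}$ is a weighted mean of values of $\varphi$, its error cannot exceed $\sup|\varphi-\mu|$. The fields satisfy Assumptions 2 and 3. When $\theta>2N$, Assumptions 1–7 of Carbon, Francq and Tran (2007) hold as well, uniformly in $\mathbf t$.

Under Takahata's condition, therefore, the search radius $\hat{\mathbf n}^{\lambda/N}$ is safe exactly when $\lambda<\theta/\theta^*$. A fixed stencil needs only $\theta>0$, as one sees by taking $\lambda$ small. For example, consider a search for eight translations over a whole planar region. It requires $\theta>16/9$ if $\tilde k=1$, and $\theta>16$ if $\tilde k\ge9$. Under Neaderhouser's condition it requires only $\theta>0$.

The threshold arises as follows. Throughout a large region, a field may obey an exact relation along a stencil drawn at random from $\mathcal T(\rho)$. A given set of $m$ sites contains a site together with its $\ell$ translates with probability at most of order $m^{\ell+1}\rho^{-N\ell}$. Small sets thus hardly notice the relation, and (2.3) is lenient with large sets. Theorem 2.1 shows that no other mechanism gives a larger threshold.

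With faster mixing, the search does not affect the rate of convergence. For this we need one more assumption.

**Assumption 4.** The joint density of $X^{\mathbf t}_{\mathbf i}$ and $X^{\mathbf t}_{\mathbf j}$ exists and is bounded, uniformly in $\mathbf t,\mathbf i,\mathbf j$, whenever the two vectors have no site in common.

**Theorem 2.3.** *Let Assumptions 1, 2 and 4 hold and let $\varphi$ be bounded. Assume (2.1) with (2.3), or with (2.2), in which case put $\tilde k=1$. Suppose that $b_{\mathbf n}\to0$, $\Psi_{\mathbf n}\to0$ and, for some $\epsilon>0$,*
$$(\hat{\mathbf n}\Psi_{\mathbf n})^{\ell+1}\,\hat{\mathbf n}^{\tilde k}\,\Psi_{\mathbf n}^{\theta/N}=O(\hat{\mathbf n}^{-\epsilon}).\tag{2.4}$$
*Then $\mathcal E_{\mathbf n}(1)=O(\Psi_{\mathbf n}+b_{\mathbf n})$ in probability.*

For one stencil, the conditions for convergence in probability in Theorem 2.1(i) of Carbon, Francq and Tran (2007) give $b_{\mathbf n}=o(\Psi_{\mathbf n})$, $\Psi_{\mathbf n}\to0$ and
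$$b_{\mathbf n}^{-\tilde d(\tilde d+2)}\,\hat{\mathbf n}^{\tilde k}\,\Psi_{\mathbf n}^{\theta/N-\tilde d-1}\to0;$$
see their (4.3) and (4.4). We have $\hat{\mathbf n}\Psi_{\mathbf n}=b_{\mathbf n}^{-\tilde d}\Psi_{\mathbf n}^{-1}\log\hat{\mathbf n}$ and $\ell\le\tilde d$. Under their conditions the left side of (2.4) is therefore $o\{b_{\mathbf n}^{\tilde d}(\log\hat{\mathbf n})^{\ell+1}\}$, and (2.4) follows.

The choice $b_{\mathbf n}=(\log\hat{\mathbf n}/\hat{\mathbf n})^{1/(\tilde d+2)}$ gives the rate of Stone (1982) for all stencils at once when $\theta/N>(\ell+1)(\tilde d+1)+\tilde k(\tilde d+2)$. We do not claim that (2.4) is necessary. The sharp statement of this paper concerns consistency.

## 3 Preliminary lemmas

We use freely the bound $|\mathrm{cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$, where $\alpha$ is the strong mixing coefficient between $U$ and $V$. The first lemma is a case of the Hilbert space covariance inequality of Dehling and Philipp (1982).

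**Lemma 3.1.** *Let $U,V$ be random vectors taking finitely many values in a Euclidean space, with $\|U\|^2\le M$, $\|V\|^2\le M$ and mixing coefficient $\alpha$. Then $|E\langle U,V\rangle-\langle EU,EV\rangle|\le8\alpha M$.*

*Proof.* Put $a_{uv}=P(U=u,V=v)-P(U=u)P(V=v)$. For all choices of signs, $|\sum a_{uv}\varepsilon_u\varepsilon'_v|\le4\alpha$. Grothendieck's inequality, whose real constant is less than 2 (Krivine, 1979), gives $|\sum a_{uv}\langle u,v\rangle|\le8\alpha M$. □

In the next inequality, the mixing term is not multiplied by the number of sums.

**Lemma 3.2.** *Assume (2.1) and (2.3). Fix an integer $A\ge1$ and $0<\epsilon\le1$. Let $n\ge2$ and $L\ge1$. Let $S_1,\dots,S_m$ be sets of sites with $\sum\#S_a\le\sigma$, each at distance less than $L$ from at most $A$ of the others. For $j$ in a set $J$ with $\#J\le n^A$, let $Y_{aj}$ be centered and $\mathcal B(S_a)$-measurable, with $|Y_{aj}|\le B$ and $\sum_aEY_{aj}^2\le v$. Then*
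$$P\Big\{\max_j\Big|\sum_aY_{aj}\Big|>C\big(\sqrt{v\log n}+B\log n\big)\Big\}\le C\big(n^\epsilon m\sigma^{\tilde k}L^{-\theta}+n^{-A}\big),$$
*where $C$ depends only on $A$, $\epsilon$ and the mixing constants.*

*Proof.* Greedy coloring splits the $S_a$ into $A+1$ families, within each of which the sets are at least $L$ apart. We may treat one family. Any two disjoint subfamilies then have mixing coefficient at most $\alpha=C\sigma^{\tilde k}L^{-\theta}$.

Put $x=C_1(\sqrt{v\log n}+B\log n)$, with $C_1$ large in terms of $A$. Call an interval of indices $a$ *large for $j$* if the sum of the $Y_{aj}$ over it exceeds $x$ in modulus.

First fix $j$. We use the quantile coupling of Rio (1995). Let $F_a$ be the conditional distribution function of $Y_{aj}$ given the preceding terms. Transform $Y_{aj}$ by $F_a$, randomizing at the atoms, and then apply the quantile function of $Y_{aj}$. The resulting variables $Y^*_{aj}$ are independent, have the laws of the $Y_{aj}$, and satisfy
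$$E|Y_{aj}-Y^*_{aj}|=\int_{-B}^BE|F_a(y)-EF_a(y)|\,dy\le4B\alpha.$$
If a large interval exists, then either $\sum_a|Y_{aj}-Y^*_{aj}|>x/2$, or some partial sum of the $Y^*_{aj}$ exceeds $x/4$ in modulus. Markov's inequality and the maximal form of Bernstein's inequality give
$$P(\text{some interval is large for }j)\le q:=8m\alpha+2n^{-A-1}.\tag{3.1}$$

Next we count successive large increments, in the spirit of Hoffmann-Jørgensen (1974). Let $J_k$ be the random set of those $j$ for which $[1,m]$ contains $2^k$ disjoint large intervals. Fix $k$. Define $J_a^-$ and $J_a^+$ in the same way with $[1,a]$ and $[a+1,m]$ in place of $[1,m]$. Both are subsets of $J_k$.

Given $M>0$, let $U_a$ be the indicator vector of $J_a^-\setminus J_{a-1}^-$ if $\#J_a^-\le M$, and zero otherwise. Let $V_a$ be the indicator vector of $J_a^+$ if $\#J_a^+\le M$, and zero otherwise. If $j\in J_{k+1}$ and $a$ is the first index with $j\in J_a^-$, then $j\in J_a^+$. Hence $\#J_{k+1}\le\sum_a\langle U_a,V_a\rangle$ on the event $\#J_k\le M$.

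The sets $J_a^-$ increase with $a$, so the entries of $\sum_aU_a$ always add up to at most $M$. By (3.1), every entry of $EV_a$ is at most $q$. Lemma 3.1 now yields
$$E\big[\#J_{k+1}\,1\{\#J_k\le M\}\big]\le M(q+8m\alpha).$$
Take $M=n^{A-k\epsilon}$ and apply Markov's inequality:
$$P\{\#J_k\le n^{A-k\epsilon},\ \#J_{k+1}>n^{A-(k+1)\epsilon}\}\le n^\epsilon(q+8m\alpha).$$
Let $k_*=\lfloor A/\epsilon\rfloor+1$. Since $\#J_0\le n^A$, the set $J_{k_*}$ is empty outside an event of probability at most $k_*n^\epsilon(q+8m\alpha)$.

Finally let $j\notin J_{k_*}$. Cut the sequence $Y_{aj}$ each time the sum since the last cut exceeds $x$ in modulus. There are fewer than $2^{k_*}$ cuts, so $|\sum_aY_{aj}|\le2^{k_*}(x+B)$. □

We also need a small set that contains a translate of every configuration of $\ell+1$ points in a cube. Such *universal sets* are studied by Alon, Bukh and Sudakov (2009), and the following is a version of their digit construction.

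**Lemma 3.3.** *Let $q\ge1$ be an integer and $W=q^{\ell+1}$. There is a set of sites $U\subset(-W,W)^N$ with $\#U\le Cq^{N\ell}$ and the following property. For any sites $\mathbf w_0,\dots,\mathbf w_\ell\in[0,W)^N$ there is a site $\mathbf u$, with $|\mathbf u|<W$, such that every $\mathbf u+\mathbf w_j$ lies in $U$.*

*Proof.* Let $U$ consist of the sums $\sum_{k=0}^\ell q^k\mathbf v_k$ in which all $|\mathbf v_k|<q$ and at least one $\mathbf v_k$ is zero. Expand $\mathbf w_j=\sum_kq^k\mathbf w_{jk}$ in base $q$, and take $\mathbf u=-\sum_kq^k\mathbf w_{kk}$. □

Let $F=(F_0,\dots,F_\ell)$ be Borel functions from $\mathbb R^d$ to $[-1,1]$. For a large integer $R$ put
$$G^{\mathbf t}_{\mathbf i}=\prod_{j=0}^\ell F_j(X_{\mathbf i+\mathbf t_j}),\qquad
\Delta_R(F)=R^{-N}\max_I\max_{\mathbf t\in\mathcal T(R^\lambda)}\Big|\sum_{\mathbf i\in I}(G^{\mathbf t}_{\mathbf i}-EG^{\mathbf t}_{\mathbf i})\Big|,$$
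where $I$ runs over the boxes in $[1,R]^N$. The next two lemmas show that
$$E\Delta_R(F)\le CR^{-c},\quad\text{with }C\text{ and }c\text{ independent of }F.\tag{3.2}$$

**Lemma 3.4.** *Under (2.1) and (2.3), the bound (3.2) holds if $\theta>\lambda\theta^*$.*

*Proof.* Let $\eta>0$ be small, $m=\lceil R^\eta\rceil$ and $L=\lceil R^{1-2\eta}\rceil$. Apply Lemma 3.3 with
$$q=1\ \text{ if }\tilde k\ge\ell+1,\qquad q=\lfloor L^{\lambda/(\ell+1)}\rfloor\ \text{ if }\tilde k<\ell+1.$$
Then $W\le\min\{L,R^\lambda\}$. Write $\mathbf t_j=\mathbf s_j+\mathbf w_j$ with $\mathbf s_j\in W\mathbb Z^N$ and $\mathbf w_j\in[0,W)^N$, and let $\mathbf u(\mathbf t)$ be the shift provided by that lemma. With $\mathbf e=(1,0,\dots,0)$, define the stationary field
$$V_{\mathbf i}=\max_{\mathbf t\in\mathcal T(R^\lambda)}\Big|\frac1m\sum_{a=1}^m\big(G^{\mathbf t}_{\mathbf i+\mathbf u(\mathbf t)+aL\mathbf e}-EG^{\mathbf t}_{\mathbf 0}\big)\Big|.$$
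Each shift $\mathbf u(\mathbf t)+aL\mathbf e$ has length at most $CR^{1-\eta}$. It therefore changes a sum over $I$ by at most $CR^{N-\eta}$. Averaging over $a$ gives
$$\Delta_R(F)\le R^{-N}\sum_{\mathbf i\in[1,R]^N}V_{\mathbf i}+CR^{-\eta},$$
and it remains to bound $EV_{\mathbf 0}$.

Group the stencils according to $(\mathbf s_1,\dots,\mathbf s_\ell)$. There are at most $C(R^\lambda/W)^{N\ell}$ groups. For every stencil in a given group, the $a$-th term of $V_{\mathbf 0}$ is measurable with respect to the same set of sites,
$$S_a=aL\mathbf e+\bigcup_{j=0}^\ell(\mathbf s_j+U).$$
If $\mathrm{dist}(S_a,S_{a'})<L$, then $|(a-a')L\mathbf e+\mathbf s_j-\mathbf s_{j'}|<3L$ for some $j,j'$. For given $a$, this leaves at most $6(\ell+1)^2$ values of $a'$.

Apply Lemma 3.2 to each group, with $n=R$, $\epsilon=\eta$, $\sigma=Cmq^{N\ell}$, $B=2$, $v=m$ and $A$ large. Summing over the groups,
$$P\{V_{\mathbf 0}>Cm^{-1/2}\log R\}\le CR^{\lambda N\ell}q^{N\ell(\tilde k-\ell-1)}R^\eta m^{\tilde k+1}L^{-\theta}+CR^{-1}.$$
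For either choice of $q$, the first term is at most $CR^{\lambda\theta^*-\theta+C'\eta}$, where $C'$ does not depend on $\eta$. Since $V_{\mathbf 0}\le2$, a small enough $\eta$ gives $EV_{\mathbf 0}\le CR^{-c}$. □

**Lemma 3.5.** *Under (2.1) and (2.2), the bound (3.2) holds for every $\theta>0$.*

*Proof.* We begin with an auxiliary inequality, proved by a stability argument of the kind used by Bassily et al. (2016).

Let $S$ be a set of at most $\ell+1$ sites. For $j\in J$, where $\#J\le R^C$, let $S_j$ be a possibly empty set of at most $\ell$ sites, at distance greater than $L\ge1$ from $S$. Let $\xi_{\mathbf i}$ be centered, bounded by 2 and $\mathcal B(\mathbf i+S)$-measurable. Let $\zeta_{\mathbf ij}$ be bounded by 1 and $\mathcal B(\mathbf i+S_j)$-measurable. Put $Z_j=\sum_{|\mathbf i|\le2R}\xi_{\mathbf i}\zeta_{\mathbf ij}$. We claim that
$$R^{-N}E\max_j|Z_j|\le C\{L^{-\theta}+(L^N+\log R)R^{-N/2}\}.\tag{3.3}$$

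By doubling $J$ we may drop the absolute value. Let $\beta=R^{-N/2}$ and $\pi_j=e^{\beta Z_j}/\sum_{j'}e^{\beta Z_{j'}}$. The entropy of $\pi$ is at most $\log\#J$, so
$$\max_jZ_j\le\sum_j\pi_jZ_j+\beta^{-1}\log\#J.$$
Fix $\mathbf i$. From each $Z_j$ delete the terms that involve a site within distance $L$ of $\mathbf i+S$. There are at most $CL^N$ of them. Let $\pi_j'$ be the weights formed from the reduced sums.

The derivative of $\pi_j$ in a direction $y$ is $\beta\pi_j(y_j-\sum_{j'}\pi_{j'}y_{j'})$. Hence $\sum_j|\pi_j-\pi_j'|\le C\beta L^N$. The variable $\sum_j\pi_j'\zeta_{\mathbf ij}$ is bounded by 1 and involves only sites farther than $L$ from $\mathbf i+S$. Under (2.2) the number of these sites is irrelevant, so
$$E\Big(\xi_{\mathbf i}\sum_j\pi_j\zeta_{\mathbf ij}\Big)\le C(L^{-\theta}+\beta L^N).$$
Summing over $\mathbf i$ proves (3.3).

Now let $p=\ell(\ell+1)/2$, $\Lambda=1+N\ell/\theta$ and $L_k=R^{\eta\Lambda^k}$. Choose $\eta>0$ so that $L_{p+1}^{N(\ell+1)}\le R^{N/4}$. For large $R$ we have $L_{k+1}\ge2L_k$.

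For each stencil there is $k\in\{0,\dots,p\}$ such that none of the $p$ distances among $\mathbf t_0,\dots,\mathbf t_\ell$ lies in $(L_k,L_{k+1}]$. These points then form clusters of diameter at most $L_k$, more than $L_{k+1}$ apart. Factor $G^{\mathbf t}_{\mathbf i}=\prod_aG_{\mathbf i,a}$ according to the clusters, and let $\mu_a=EG_{\mathbf i,a}$. Then
$$G^{\mathbf t}_{\mathbf i}-\prod_a\mu_a=\sum_a(G_{\mathbf i,a}-\mu_a)\prod_{a'<a}\mu_{a'}\prod_{a'>a}G_{\mathbf i,a'}.$$

Sum the $a$-th term over $I$, shifting the index so that the first point of cluster $a$ becomes the origin. The result has the form $Z_j$ with $L=L_{k+1}$. Here $\xi$ is the centered factor, $j$ records $(\mathbf t,I)$, and $\zeta$ includes the indicator of the shifted box.

The field $\xi$ is determined by the labels and relative positions of the points in the cluster. For each $k$ there are thus at most $CL_k^{N\ell}$ possibilities for it. Adding (3.3) over all of them gives the bound
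$$C\sum_{k=0}^pL_k^{N\ell}\{L_{k+1}^{-\theta}+(L_{k+1}^N+\log R)R^{-N/2}\}\le C(R^{-\eta\theta}+R^{-N/4}\log R).$$
This proves (3.2) with the centering $\prod_a\mu_a$. Centering at $EG^{\mathbf t}_{\mathbf i}$ instead at most doubles the expected maximum. □

## 4 Proofs of Theorems 2.1 and 2.3

A Lipschitz function of modulus $y$ at some point has modulus at least $y/2$ on a ball of radius $cy$. Integrating over that ball shows that $K$, $f^{\mathbf t}$ and $\psi^{\mathbf t}$ are uniformly bounded. With the first moment of $K$, it also gives
$$K(z)\le C\|z\|^{-1/(\tilde d+1)}.\tag{4.1}$$
Since $E\psi^{\mathbf t}_{\mathbf n}(x)=\int K(z)\psi^{\mathbf t}(x-b_{\mathbf n}z)dz$, the bias of $\psi^{\mathbf t}_{\mathbf n}$ is at most $Cb_{\mathbf n}$. The same holds for $f^{\mathbf t}_{\mathbf n}$. Moreover,
$$r^{\mathbf t}_{\mathbf n}-r^{\mathbf t}=\{(\psi^{\mathbf t}_{\mathbf n}-\psi^{\mathbf t})-r^{\mathbf t}(f^{\mathbf t}_{\mathbf n}-f^{\mathbf t})\}/f^{\mathbf t}_{\mathbf n}.$$
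By Assumption 2, it is enough to bound $\psi^{\mathbf t}_{\mathbf n}-E\psi^{\mathbf t}_{\mathbf n}$ uniformly in $\mathbf t$ and $x$. The case $\varphi\equiv1$ takes care of $f^{\mathbf t}_{\mathbf n}$.

*Proof of Theorem 2.1.* Let $R$ be the power of 2 with $R/2<\max n_k\le R$. Then $cR^N\le\hat{\mathbf n}\le R^N$. Let $M=\lceil R^\eta\rceil$, with $\eta>0$ small, and let $\varphi_M$ be $\varphi$ truncated at $\pm M$. Divide $[-M,M)^{\tilde d}$ into $(2M^2)^{\tilde d}$ cubes of side $1/M$.

Let $x\in D$ and $M^{-1/2}\le b_{\mathbf n}\le1$. By Assumption 1 and (4.1), the function $y\mapsto K\{(x-y)/b_{\mathbf n}\}$ is uniformly within $CM^{-1/(\tilde d+1)}$ of a linear combination of the indicators of the cubes, with bounded coefficients.

To each cube attach the list $F$ in which $F_0=\varphi_M/M$ and $F_1,\dots,F_\ell$ are the indicators of its $\ell$ factors in $\mathbb R^d$. Then
$$b_{\mathbf n}^{\tilde d}\,|\psi^{\mathbf t}_{\mathbf n}(x)-E\psi^{\mathbf t}_{\mathbf n}(x)|\le C\Gamma_R,\qquad\Gamma_R=M\sum_F\Delta_R(F)+H_R+EH_R,$$
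where
$$H_R=R^{-N}\sum_{\mathbf i\in[1,R]^N}\big\{M^{-1/(\tilde d+1)}|\varphi|+|\varphi-\varphi_M|\big\}(X_{\mathbf i}).$$
By Lemma 3.4 or 3.5 and Assumption 3,
$$E\Gamma_R\le C(M^{2\tilde d+1}R^{-c}+M^{-1/(\tilde d+1)}+M^{1-s}).$$
For small $\eta$ this is at most $CR^{-2c_1}$ with $c_1>0$. The Borel–Cantelli lemma, applied along the powers of 2, gives $\Gamma_R\le R^{-c_1}$ eventually, almost surely.

Choose the constant $c$ of the theorem so that $Nc\le\min\{\eta/2,c_1/(\tilde d+1)\}$. Then $b_{\mathbf n}\ge M^{-1/2}$ and $R^{-c_1}\le b_{\mathbf n}^{\tilde d+1}$, which completes the proof. □

*Proof of Theorem 2.3.* Write $b=b_{\mathbf n}$ and $\Psi=\Psi_{\mathbf n}$. We may assume $\epsilon\le1$. For large $\mathbf n$ we have $\hat{\mathbf n}\Psi\ge\Psi^{-1}$, so (2.4) forces $\theta>(\ell+1)N\ge2N$.

Let $\chi_{\mathbf i}$ be the variable $\varphi(X_{\mathbf i})K\{(x-X^{\mathbf t}_{\mathbf i})/b\}$ minus its mean. Let $u(\mathbf i)$ be the distance between $\{\mathbf t_0,\dots,\mathbf t_\ell\}$ and its translate by $\mathbf i$. Whatever the stencil, at most $C(1+u)^{N-1}$ sites have $u(\mathbf i)=u$. If $u(\mathbf i)=0$, then $|E\chi_{\mathbf 0}\chi_{\mathbf i}|\le E\chi_{\mathbf 0}^2\le Cb^{\tilde d}$. If $u(\mathbf i)=u\ge1$, then Assumption 4 and (2.1) give
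$$|E\chi_{\mathbf 0}\chi_{\mathbf i}|\le C\min\{b^{2\tilde d},u^{-\theta}\}\le Cb^{\tilde d}u^{-\theta/2}.$$
Hence, for every finite set of sites $Q$,
$$E\Big(\sum_{\mathbf i\in Q}\chi_{\mathbf i}\Big)^2\le Cb^{\tilde d}\,\#Q.\tag{4.2}$$

Since $K$ is Lipschitz, restricting $x$ to a net of mesh $b^{\tilde d+1}\Psi$ costs $O(\Psi)$. The size of the net is polynomial in $\hat{\mathbf n}$.

Let $L=\lceil\Psi^{-1/N}\rceil$. A grid of mesh $L$ cuts $I_{\mathbf n}$ into $m\le C\hat{\mathbf n}\Psi$ boxes $Q_a$. Group the stencils according to the points $\mathbf s_j\in L\mathbb Z^N$ for which $\mathbf t_j\in\mathbf s_j+[0,L)^N$. There are at most $C(\hat{\mathbf n}\Psi)^\ell$ groups. Within a group, $\sum_{\mathbf i\in Q_a}\chi_{\mathbf i}$ involves only the sites of
$$S_a=\bigcup_{j=0}^\ell\big(Q_a+\mathbf s_j+[0,L)^N\big).$$
Each $S_a$ is within distance $L$ of a bounded number of the others.

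Apply Lemma 3.2 to these block sums, indexed by the pairs $(\mathbf t,x)$. Take $n=\hat{\mathbf n}$, $\sigma=C\hat{\mathbf n}$, $B=C/\Psi$ and, by (4.2), $v=C\hat{\mathbf n}b^{\tilde d}$. The deviation level in the lemma is then $C\hat{\mathbf n}b^{\tilde d}\Psi$. The probability that it is exceeded in some group is at most
$$C(\hat{\mathbf n}\Psi)^\ell\big\{\hat{\mathbf n}^{\epsilon/2}(\hat{\mathbf n}\Psi)\,\hat{\mathbf n}^{\tilde k}\Psi^{\theta/N}+\hat{\mathbf n}^{-A}\big\}.$$
For large $A$ this tends to zero by (2.4). □

## 5 Additional lemmas and proof of Theorem 2.2

The leading digit of each observation will be split into $\ell$ additive shares, as in secret sharing (Karnin, Greene and Hellman, 1983). The shares are stored in later digits of the observations at $\ell$ other sites, and this is repeated at infinitely many scales. Bradley (2011) also encodes infinitely many fields in one, in order to obtain mixing fields with tuplewise independence.

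Fix an integer $g\ge2$. A *digit* is an element of $\{0,\dots,g-1\}^d$, and digits are added modulo $g$. Put $\rho_0=0$. Suppose that the integers $\rho_k,L_k$ and the numbers $p_k\in(0,1]$, $k\ge1$, satisfy
$$10(\ell+1)^2(\rho_{k-1}+1)\le\rho_k\le L_k,\qquad L_{k+1}\ge2L_k,\qquad kp_k\rho_k^{-N\ell}\le CL_k^{-\theta/\gamma}.\tag{5.1}$$
They will be chosen at the end.

Let $\mathcal T_k$ be the set of stencils in $\mathcal T(\rho_k)$ for which $\mathbf t_0,\dots,\mathbf t_\ell$ are more than $2\rho_{k-1}$ apart. By (5.1) and a union bound over pairs, $\mathcal T_k$ contains at least nine tenths of all $\ell$-tuples of sites in $[-\rho_k,\rho_k]^N$. Thus $\#\mathcal T_k\ge\rho_k^{N\ell}$.

Give each site $\mathbf v$ a uniform digit $\omega_{\mathbf v}$, its digit of level 0. For each level $k\ge1$, give it also:

- a *rank*, uniform on $[0,1]$;
- a *switch*, which is on with probability $p_k$;
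- a stencil, uniform on $\mathcal T_k$;
- a uniform digit, called its *key*;
- uniform digits $\omega^{k,1}_{\mathbf v},\dots,\omega^{k,\ell}_{\mathbf v}$, called its digits of level $k$.

All these variables are independent. The ranks, switches and stencils together form the *design*.

At level $k$, the *leader* of $\mathbf i$ is the site of highest rank within distance $L_k$ of $\mathbf i$. Let $\mathbf t$ and $\xi$ be the stencil and the key of this leader. Call $\mathbf i$ a *dealer* if the leader's switch is on and all the *recipients* $\mathbf i+\mathbf t_1,\dots,\mathbf i+\mathbf t_\ell$ have the same leader as $\mathbf i$. For every dealer, overwrite $\omega^{k,1}_{\mathbf i+\mathbf t_1}$ so that
$$\omega^{k,1}_{\mathbf i+\mathbf t_1}+\dots+\omega^{k,\ell}_{\mathbf i+\mathbf t_\ell}=\omega_{\mathbf i}+\xi.\tag{5.2}$$
A digit $\omega^{k,j}_{\mathbf v}$ occurs in at most one of these equations. Indeed, its dealer must be $\mathbf v-\mathbf t_j$, where $\mathbf t$ is the stencil of the leader of $\mathbf v$.

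Let $U_{\mathbf v}\in[0,1]^d$ have the base $g$ expansion
$$\omega_{\mathbf v},\ \omega^{1,1}_{\mathbf v},\dots,\omega^{1,\ell}_{\mathbf v},\ \omega^{2,1}_{\mathbf v},\dots$$
Put $X_{\mathbf v}=\Phi^{-1}(U_{\mathbf v})$ coordinatewise, where $\Phi$ is the standard normal distribution function. The construction commutes with shifts, so the field is strictly stationary.

For a finite set of sites $S$, put $O_0=S$. Let $O_k$ be the set of dealers of level $k$ all of whose recipients lie in $S$. Distinct dealers have distinct first recipients, so $\#O_k\le\#S$. Put
$$H_k=O_k\cap(O_0\cup\dots\cup O_{k-1}).$$
These sets depend only on the design of the levels up to $k$.

**Lemma 5.1.** *(i) Condition on the design. If no two sites of $H_k$ have the same leader at level $k$, then the digits of level $k$ on $S$ are independent and uniform, and independent of the digits of lower levels on $S$.*

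*(ii) Given the design of the levels below $k$, the probability that $H_k\ne\emptyset$ is at most $C(\#S)^{\ell+1}L_k^{-\theta/\gamma}$.*

*Proof.* (i) Condition for a moment also on all keys and all digits of level 0. The levels are then independent. Any $\ell-1$ terms on the left of (5.2) are independent and uniform. So the digits of level $k$ on $S$ are uniform subject only to the equations (5.2) with $\mathbf i\in O_k$.

In particular, the conditional law of the lower digits on $S$ involves only the lower keys and the $\omega_{\mathbf i}$ with $\mathbf i\in O_0\cup\dots\cup O_{k-1}$. Given these variables and the lower digits on $S$, the remaining $\omega_{\mathbf i}$ and the keys of level $k$ are therefore still independent and uniform.

Now consider the right sides of (5.2) for $\mathbf i\in O_k$. Those with $\mathbf i\in H_k$ contain distinct keys. Each of the others contains its own remaining variable $\omega_{\mathbf i}$. Hence the right sides are independent and uniform, which proves (i).

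(ii) The set $O_0\cup\dots\cup O_{k-1}$ has at most $k\,\#S$ elements. The switch and stencil of a leader are independent of the ranks. So each of these elements belongs to $O_k$ with probability at most $p_k(\#S)^\ell/\#\mathcal T_k$. Now use (5.1). □

**Lemma 5.2.** *The field has properties (a) and (b) of Theorem 2.2.*

*Proof.* We start with (b). Let $\#S=\ell+1$ and $\mathbf i\in H_k$. Then $S$ contains the $\ell$ recipients of $\mathbf i$ and a site within distance $\rho_{k-1}$ of $\mathbf i$. By the definition of $\mathcal T_k$, these $\ell+1$ sites are more than $\rho_{k-1}$ apart, so they make up all of $S$.

Suppose that $\mathbf i'\in H_k$ has the same leader, and hence the same stencil $\mathbf t$. Adding up the elements of $S$ in two ways gives $(\ell+1)|\mathbf i-\mathbf i'|\le2\rho_{k-1}$. The elements $\mathbf i+\mathbf t_1$ and $\mathbf i'+\mathbf t_1$ of $S$ are then within $\rho_{k-1}$ of each other, so $\mathbf i=\mathbf i'$. Lemma 5.1(i) thus applies at every level, and all digits on $S$ are independent and uniform.

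Next let $\#S=m$ be arbitrary. Given the design, Lemma 5.1(i) shows that the probability of any configuration of finitely many digits on $S$ is at most
$$\prod_{k\ge1}\big(1+g^{d\ell m}1\{H_k\ne\emptyset\}\big)$$
times its probability under the uniform law. By Lemma 5.1(ii) and successive conditioning, the mean of this product is at most
$$\prod_{k\ge1}\big(1+Cg^{d\ell m}m^{\ell+1}L_k^{-\theta/\gamma}\big)<\infty.$$
The domination extends from cylinder sets to Borel sets. This proves (b).

For (a), let $S_1$ and $S_2$ be at distance $u\ge1$, and put $S=S_1\cup S_2$. Let $k_0$ be the first $k\ge1$ with $6L_k\ge u$. Form $\tilde X$ from $X$ by replacing all digits of levels $k\ge k_0$ with new independent uniform digits.

The digits of level $k$ at a site depend only on the original variables within distance $2\rho_k+L_k\le3L_k$. Therefore the restrictions of $\tilde X$ to $S_1$ and $S_2$ are independent.

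If $H_k=\emptyset$ for all $k\ge k_0$, then $X$ and $\tilde X$ have the same conditional law on $S$ given the design. Their laws on $S$ thus differ in total variation by at most
$$C(\#S)^{\ell+1}\sum_{k\ge k_0}L_k^{-\theta/\gamma}\le C(\#S)^{\ell+1}u^{-\theta/\gamma}.$$
The mixing coefficient is at most three times this bound, and at most 1. Since $\min\{1,y\}\le y^\gamma$ and $(\ell+1)\gamma\le\tilde k$, it is at most $C(\#S)^{\tilde k}u^{-\theta}$. □

*Proof of Theorem 2.2.* By the digits of $y\in\mathbb R^d$ we mean those of $\Phi(y)$. Changing the sign of $\varphi$ if necessary, choose $\delta'$ with $\delta<\delta'<\sup(\varphi-\mu)$. For large $g$ there are digits $\beta_0,\dots,\beta_\ell$ with two properties:

- $\varphi(y)-\mu\ge\delta'$ whenever $y$ has leading digit $\beta_0$;
- $D$ contains every $x=(x_1,\dots,x_\ell)$ in which each $x_j$ has leading digit $\beta_j$.

Fix such a $g$. As before, let $R$ be the power of 2 with $R/2<\max n_j\le R$.

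*Choice of the scales.* For (i), put
$$\mathbf n_k=(m_k,\dots,m_k),\qquad\rho_k=\lfloor m_k^\lambda\rfloor,\qquad L_k=4m_k,\qquad p_k=1/k.$$
The last inequality in (5.1) holds because $\theta/\gamma\le\lambda N\ell$. Take for $m_k$ powers of 2 that grow so fast that the other inequalities hold and $g^{k\ell}b_{\mathbf n_k}^{1/2}\le2^{-k}$. In this case we consider only $\mathbf n=\mathbf n_k$, and we attach level $k$ to it.

For (ii), choose $a>1$ with $a\theta<\lambda\theta^*$, and put
$$m_k=2^{\lceil a^{k+k_1}\rceil},\qquad\rho_k=\lfloor(m_{k-1}/C_0)^\lambda\rfloor,\qquad L_k=4k^2m_k,\qquad p_k=1.$$
Then (5.1) holds if $k_1$ is large, because $a\theta/\gamma<\lambda N\ell$. To every large $\mathbf n$ we attach the level $k$ for which $m_{k-1}<R\le m_k$. Thus $k=O(\log\log R)$.

In both cases $\rho_k\le\hat{\mathbf n}^{\lambda/N}\le R\le m_k$.

Let $\Omega_k$ be the event that all sites of $[-2m_k,2m_k]^N$ have the same leader at level $k$, and that its switch is on. The leader is common if the site of highest rank within distance $L_k+2m_k$ of the origin lies within distance $L_k-2m_k$ of the origin. Hence
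$$P(\Omega_k)\ge p_k\Big(\frac{L_k-2m_k}{L_k+2m_k}\Big)^N.$$
In case (i), the $\Omega_k$ are independent and $P(\Omega_k)\ge3^{-N}/k$, so almost surely infinitely many occur. In case (ii), $1-P(\Omega_k)=O(k^{-2})$, so almost surely all but finitely many occur. It remains to show that, almost surely, $\mathcal E_{\mathbf n}(\lambda)\ge\delta$ for all large $\mathbf n$ whose attached event $\Omega_k$ occurs.

*The spurious regression.* On $\Omega_k$, every $\mathbf i\in I_{\mathbf n}$ is a dealer, with the same key $\xi$ and the same stencil $\mathbf t\in\mathcal T(\hat{\mathbf n}^{\lambda/N})$. Let $A\subset D$ be the set of $x$ such that each $x_j$ has leading digit $\beta_j$ and
$$\sum_{j=1}^\ell\big(\text{digit }(k,j)\text{ of }x_j\big)=\beta_0+\xi.$$
By (5.2), for $\mathbf i\in I_{\mathbf n}$,
$$X^{\mathbf t}_{\mathbf i}\in A\iff\omega_{\mathbf i+\mathbf t_j}=\beta_j\ \text{ for }j=0,\dots,\ell.\tag{5.3}$$
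In particular, $\varphi(X_{\mathbf i})-\mu\ge\delta'$ whenever $X^{\mathbf t}_{\mathbf i}\in A$.

The event on the right of (5.3) involves only the independent digits of level 0. For a nonrandom stencil it has probability $\pi=g^{-d(\ell+1)}$. By the bounded differences inequality, its frequency over $I_{\mathbf n}$ differs from $\pi$ by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2\hat{\mathbf n}}$. There are only polynomially many stencils. By the Borel–Cantelli lemma, the frequency tends to $\pi$ almost surely, uniformly over $\mathcal T(\hat{\mathbf n}^{1/N})$.

*The effect of smoothing.* Put $w_{\mathbf i}=\int K(z)1_A(X^{\mathbf t}_{\mathbf i}+b_{\mathbf n}z)\,dz$. Let $\eta_R$ be the largest value of $b_{\mathbf n}^{1/2}$ among the $\mathbf n$ under consideration that have the given $R$. Call $\mathbf v$ *unstable* if some coordinate of $U_{\mathbf v}$ lies within $\eta_R$ of a multiple of $g^{-1-k\ell}$. Let $\nu_R$ be the proportion of unstable sites in $[-2R,2R]^N$.

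Since $U_{\mathbf v}$ is uniform, $E\nu_R\le Cg^{k\ell}\eta_R$. This is at most $C2^{-k}$ in case (i), and at most $C(\log R)^CR^{-c}$ in case (ii). Both bounds are summable over the relevant values of $R$, so $\nu_R\to0$ almost surely.

Suppose that no recipient of $\mathbf i$ is unstable. Since $\Phi$ is 1-Lipschitz, adding $b_{\mathbf n}z$ with $\|z\|\le b_{\mathbf n}^{-1/2}$ changes no digit of $X^{\mathbf t}_{\mathbf i}$ up to level $k$. The remaining $z$ carry $K$-mass at most $Cb_{\mathbf n}^{1/2}$. Consequently,
$$\hat{\mathbf n}^{-1}\sum_{\mathbf i\in I_{\mathbf n}}|w_{\mathbf i}-1_A(X^{\mathbf t}_{\mathbf i})|\le C(b_{\mathbf n}^{1/2}+\nu_R)\to0.$$

Combining this with (5.3) and the boundedness of $\varphi$, we obtain
$$\int_Af^{\mathbf t}_{\mathbf n}=\hat{\mathbf n}^{-1}\sum_{\mathbf i\in I_{\mathbf n}}w_{\mathbf i}=\pi+o(1)$$
and
$$\int_A(\psi^{\mathbf t}_{\mathbf n}-\mu f^{\mathbf t}_{\mathbf n})=\hat{\mathbf n}^{-1}\sum_{\mathbf i\in I_{\mathbf n}}\{\varphi(X_{\mathbf i})-\mu\}w_{\mathbf i}\ge\delta'\pi+o(1).$$
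For large $\mathbf n$ there is therefore a point $x\in A$ with $f^{\mathbf t}_{\mathbf n}(x)>0$ and $r^{\mathbf t}_{\mathbf n}(x)-\mu>\delta$. By Lemma 5.2, the true regression function equals $\mu$ for every stencil. Hence $\mathcal E_{\mathbf n}(\lambda)>\delta$. □

## REFERENCES

Alon, N., Bukh, B. and Sudakov, B. (2009). Discrete Kakeya-type problems and small bases. Israel J. Math. 174, 285-301.

Alon, N., Kohayakawa, Y., Mauduit, C., Moreira, C. G. and Rödl, V. (2007). Measures of pseudorandomness for finite sequences: typical values. Proc. London Math. Soc. 95, 778-812.

An, H. Z., Chen, Z. G. and Hannan, E. J. (1982). Autocorrelation, autoregression and autoregressive approximation. Ann. Statist. 10, 926-936.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U. and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. Proc. 48th ACM Symposium on Theory of Computing, 1046-1059.

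Bradley, R. C. (2011). On possible mixing rates for some strong mixing conditions for N-tuplewise independent random fields. arXiv:1107.3854.

Carbon, M., Francq, C. and Tran, L. T. (2007). Kernel regression estimation for random fields. J. Statist. Plann. Inference 137, 778-798.

Carbon, M., Tran, L. T. and Wu, B. (1997). Kernel density estimation for random fields. Statist. Probab. Lett. 36, 115-125.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. Ann. Probab. 10, 689-701.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. Econometric Theory 24, 726-748.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. Studia Math. 52, 159-186.

Karnin, E. D., Greene, J. W. and Hellman, M. E. (1983). On secret sharing systems. IEEE Trans. Inform. Theory 29, 35-41.

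Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. Adv. Math. 31, 16-30.

Neaderhouser, C. C. (1980). Convergence of block spins defined on random fields. J. Statist. Phys. 22, 673-684.

Rio, E. (1995). The functional law of the iterated logarithm for stationary strongly mixing sequences. Ann. Probab. 23, 1188-1203.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040-1053.

Takahata, H. (1983). On the rates in the central limit theorem for weakly dependent random fields. Z. Wahrsch. Verw. Gebiete 64, 445-456.

Tjøstheim, D. and Auestad, B. H. (1994). Nonparametric identification of nonlinear time series: selecting significant lags. J. Amer. Statist. Assoc. 89, 1410-1419.

Tran, L. T. (1990). Kernel density estimation on random fields. J. Multivariate Anal. 34, 37-53.

Xiao, H. and Wu, W. B. (2011). Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423.
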